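# Static Voltage Regulation of a Buck-Boost Converter With an Unknown Constant Power Load: A Sharp Power Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a buck-boost converter feeding an unknown constant power load can be regulated without an estimator, an integrator or any other memory. For the ideal average model, the answer depends only on the ratio $\rho=LP^2/(CEv_\star^3)$ of its two unstable zeros. A single time-invariant static state feedback can make the desired operating point locally asymptotically stable for every load in an open interval if and only if $\rho<1/2$ on that interval. The feedback can be chosen locally Lipschitz around the operating points, with exponential convergence, but it cannot be differentiable at any of them. For $\rho>1/2$, every static feedback, even a discontinuous one, regulates only a meagre set of loads, and a locally Lipschitz one only a null set. Nevertheless, one continuous feedback locally regulates almost every load with $\rho<1$, and this second threshold is also sharp.

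**Keywords:** Buck-boost converter; constant power load; static feedback; simultaneous stabilization; zero dynamics

## 1. Introduction

A converter that supplies tightly regulated equipment sees a constant power load (CPL), whose power is seldom known. For the buck-boost topology, He, Ortega, Machado and Li (2017) showed that the zero dynamics of both the current and the voltage are then unstable. Their problem formulation asks for a *static* state feedback that regulates the voltage without knowledge of the power. Their solution for unknown power, however, is dynamic, since it includes an estimator. We ask whether the problem can be solved as it was formulated.

The later designs known to us do not settle this question. Those of He et al. (2018) and Soriano-Rangel et al. (2019) keep the estimator. The static laws of Cisneros et al. (2025) contain the load characteristic, which is identified on-line when unknown. Load-independent static laws exist for the boost converter with a resistor (Rodriguez et al., 2000) and, for the three basic topologies, for loads whose current increases with the voltage (see He, Liu and Zhang, 2026). A CPL violates this condition. Cucuzzella, Kosaraju and Scherpen (2022) allow unknown CPLs but feed back the derivative of the voltage, which carries information about the load. More generally, unknown operating points are usually handled by adding dynamics to the controller (Francis and Wonham, 1976; Bazanella, Kokotović and e Silva, 2000).

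The closest mathematical precedent is due to Ho-Mock-Qai and Dayawansa (see Ho-Mock-Qai, 1996). They found pairs of planar systems that can be simultaneously asymptotically stabilized by continuous, but not by smooth, static feedback. In the other direction, Shakouri, Heidema and van Waarde (2026) give compact families of discrete-time linear systems that no static feedback stabilizes. Here the family is a continuum, its equilibrium moves with the unknown parameter, and we locate the exact boundary of solvability.

For the ideal average model and local asymptotic stability, our contributions are:

1. An explicit locally Lipschitz static feedback that exponentially regulates all loads with $\rho\le\bar\rho$, for any given $\bar\rho<1/2$, with a guaranteed domain of attraction. A continuous variant covers the whole range $\rho<1/2$.
2. A proof that no differentiable static feedback regulates an interval of loads, and that no static feedback at all regulates an interval beyond $\rho=1/2$.
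3. A continuous static feedback that regulates almost every load with $\rho<1$. We also prove that this is impossible on any interval beyond $\rho=1$, or beyond $\rho=1/2$ if the feedback is locally Lipschitz.

Section 2 gives the model and the problem. Section 3 presents the controller, Section 4 the obstructions and Section 5 the result for almost every load. An example and conclusions follow in Sections 6 and 7. The two longer proofs are in the appendices.

## 2. System Model, Problem Formulation and Zero Dynamics

### 2.1. Model of the converter

Let $i$ be the inductor current, $v$ the output voltage, $E$ the source voltage, $P$ the load power and $u\in[0,1]$ the duty ratio. As in He et al. (2017), put $x_1=\frac{i}{E}\sqrt{L/C}$, $x_2=\frac vE$ and $D=\frac{P}{E^2}\sqrt{L/C}$, and measure time in units of $\sqrt{LC}$. The average model in continuous conduction is

$$\dot x_1=-(1-u)x_2+u,\qquad \dot x_2=(1-u)x_1-\frac{D}{x_2},\qquad x\in\mathbb R^2_{>0}.\tag{1}$$

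Fix the desired voltage $v_\star$ and write $\nu:=v_\star/E$. The operating point for the load $D$ is

$$x_\star(D)=(x_{1\star},\nu),\qquad x_{1\star}=D(1+1/\nu).$$

### 2.2. Control problem formulation

**Assumption 1.** $L$, $C$ and $E$ are known, while $D>0$ is constant and unknown.

**Assumption 2.** The controller is a *static feedback*, that is, $u=k(x)$ for a map $k:\mathbb R^2_{>0}\to[0,1]$ that depends neither on $D$ nor on time.

If $k$ is discontinuous, solutions are understood in the sense of Krasovskii. For measurable $k$, Filippov solutions may be used instead. Sliding mode controllers are thus included.

We say that $k$ *regulates* $D$ if $x_\star(D)$ is a locally asymptotically stable equilibrium of the closed loop, with stability and attractivity holding for all solutions. The set of regulated loads is denoted by $\mathcal S(k)$. The problem is to decide how large $\mathcal S(k)$ can be.

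### 2.3. The ratio of the two zeros

Define the load-independent quantities

$$\psi:=x_2-(1+x_2)u,\qquad r:=\frac{(1+x_2)^2-(1+\nu)^2}{2},\qquad q:=\frac{x_1x_2}{1+x_2}.$$

We use $\psi$ as the input. The constraint on $u$ becomes $\psi\in[-1,x_2]$. For the analysis only, let

$$\xi:=x_1-x_{1\star},\qquad g:=x_1-D\Big(1+\frac1{x_2}\Big),\qquad y:=r+\frac{x_1^2-x_{1\star}^2}{2}.$$

Up to a constant, $y$ is the familiar energy-like flat output of this converter (Sira-Ramírez and Silva-Ortigoza, 2006). Substitution in (1) gives the exact relations

$$\dot\xi=-\psi,\qquad \dot r=g+x_1\psi,\qquad g=\xi+\beta r=\Big(1+\frac1{x_2}\Big)(q-D),\tag{2}$$

$$\dot y=g,\qquad \dot g=\alpha g-(1-\alpha x_1)\psi,\tag{3}$$

where

$$\alpha:=\frac{D}{x_2^2(1+x_2)},\qquad \beta:=\frac{2D}{\nu x_2(x_2+\nu+2)}.$$

At $x_\star$ both coefficients equal $\beta_\star:=D/(\nu^2(1+\nu))$. The assignable equilibria form the curve $\Gamma_D:=\{g=0\}=\{q=D\}$.

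By (2), the zero dynamics of the current is $\dot r=\beta r$, and that of the voltage is $\dot\xi=\xi/x_1$. The corresponding zeros, $\beta_\star$ and $1/x_{1\star}$, are both positive. Their ratio is

$$\rho(D):=\beta_\star x_{1\star}=\frac{D^2}{\nu^3}=\frac{LP^2}{CEv_\star^3}.$$

## 3. A Static Controller That Does Not Know the Load

Choose $\sigma>c>0$, $\;0<s\le\min\{1,\nu\}$, $\;0<\theta<1/2$ and $\mu>0$ such that

$$\lambda:=\frac{\theta+2\mu}{1-\theta}+\mu<1.\tag{4}$$

In particular $\mu<1/3$. Set

$$h:=\frac\mu6,\qquad \epsilon:=\frac{\mu^2}{36\sigma},\qquad K:=\frac2{c\mu},\qquad \delta:=\frac{c\mu h\epsilon}{90\sigma K}.$$

In the load-independent coordinates $w:=r/\sigma$ and $z:=x_1+w$, consider the set

$$\mathcal R:=\bigcup_{n\in\mathbb Z}\{(z,w)\mid z\in h2^n\mathbb Z,\ |w|\le 2^n\}.$$

It resembles a ruler laid along the line $x_2=\nu$, with shorter marks more closely spaced. Let $d(z,w)$ be the Euclidean distance to $\mathcal R$. The controller is

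$$u=\frac{x_2-\psi}{1+x_2},\qquad \psi=\operatorname{sgn}(w)\min\Big\{s,\ \max\Big\{\epsilon|w|,\ K\Big(|w|-\frac{d(z,w)}{\delta}\Big)\Big\}\Big\}.\tag{5}$$

It is locally Lipschitz and takes values in $[0,1]$. We measure the regulation error by

$$M:=\max\{|\xi|,|\zeta|\},\qquad \zeta:=z-x_{1\star}=\xi+w.$$

**Proposition 3.1.** *Let $D>0$ and $0<R\le cs/2$. Suppose that the square $\{M\le R\}$ corresponds to states in $\mathbb R^2_{>0}$ and that, on this square,*

$$x_1\le\sigma-c,\qquad \sigma\beta\le\theta.\tag{6}$$

*Then the closed loop (1), (5) has the following properties.*

**P1:** *Every solution with $M(0)\le R/(1+4\mu)$ satisfies $M(t)\le(1+4\mu)M(0)$ and converges to $x_\star(D)$, which is exponentially stable.*

**P2:** *The union of these trajectories is a positively invariant subset of $\mathbb R^2_{>0}$ contained in the domain of attraction.*

The proof is in Appendix A. The idea is that the marks act as one-way valves. Above the desired voltage, the current is almost frozen between marks. If the converter draws too much power ($g>0$), the state runs into a mark and slides along it, which lowers the current. If it draws too little, the state meets the marks from the other side and passes through almost unaffected. The law therefore reacts to the sign of $\dot y$, somewhat like the twisting algorithm (Levant, 1993), without measuring that sign.

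The two conditions in (6) ask for $x_{1\star}<\sigma<1/(2\beta_\star)$, which is possible exactly when $\rho<1/2$. One value of $\sigma$ serves all these loads:

$$\sigma=(1+\nu)\sqrt{\nu/2}\quad\Longrightarrow\quad x_{1\star}=\sigma\sqrt{2\rho},\qquad \sigma\beta_\star=\sqrt{\rho/2}.\tag{7}$$

Given $\bar\rho<1/2$, take this $\sigma$, together with $c<\sigma(1-\sqrt{2\bar\rho})$ and $\sqrt{\bar\rho/2}<\theta<1/2$. Then every load with $\rho\le\bar\rho$ satisfies (6) for some $R>0$. Patching such controllers gives the next result, also proved in Appendix A.

**Proposition 3.2.** *There is a continuous static feedback that, for every $D$ with $\rho(D)<1/2$, is Lipschitz near $x_\star(D)$ and makes $x_\star(D)$ locally exponentially stable.*

## 4. Limitations of Static Feedback

**Proposition 4.1.** *Every static feedback $k$ has the following properties.*

**N1:** *If $D\in\mathcal S(k)$ and $k$ is differentiable at $x_\star(D)$, then $D$ is an isolated point of $\mathcal S(k)$.*

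**N2:** *The set $\mathcal S(k)\cap\{\rho>1/2\}$ is meagre, that is, a countable union of nowhere dense sets.*

**N3:** *If $k$ is locally Lipschitz, this set also has Lebesgue measure zero.*

**N4:** *The set $\mathcal S(k)\cap\{\rho>1\}$ is nowhere dense.*

*Proof.* The closed loop is (2) with $\psi\in\Psi(x)$. The map $\Psi$ is upper semicontinuous, its values are nonempty compact intervals, and it does not depend on $D$.

We use two standard facts about upper semicontinuous differential inclusions with nonempty compact convex values (Aubin and Cellina, 1984, Chapters 2 and 4). First, a local solution exists from every point. Second, if every point of a locally compact set has an admissible velocity in the contingent cone of that set, then from each such point some local solution remains in the set.

*Proof of N1.* Suppose that $D$ is not isolated. Then $0\in\Psi(x)$ at $x_\star(D)$ and at other points of the line $r=0$ converging to it. Differentiability gives $\psi=\kappa r+o(|x-x_\star|)$ for some $\kappa$. In the coordinates $(\xi,r)$ the Jacobian is

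$$\begin{pmatrix}0&-\kappa\\ 1&\beta_\star+x_{1\star}\kappa\end{pmatrix}.$$

Its determinant is negative if $\kappa<0$, and its trace is positive if $\kappa\ge0$. In either case it has an eigenvalue with positive real part. The usual quadratic Chetaev function, which tolerates any $o(|x-x_\star|)$ remainder, shows that $x_\star$ is unstable, a contradiction.

The other three claims rest on two preliminary steps.

*Step 1: a forced sign.* Let $D\in\mathcal S(k)$ with $\rho\ne1$. We claim that $r\psi>0$ for all $\psi\in\Psi(x)$ and all $x\in\Gamma_D\setminus\{x_\star\}$ close to $x_\star$.

At such points $0\notin\Psi(x)$, since otherwise $x$ would be a second equilibrium in the domain of attraction. By upper semicontinuity and connectedness, $\psi$ has a constant sign on each of the two local arcs of $\Gamma_D\setminus\{x_\star\}$. Along $\Gamma_D$ we have $dy/dr=1-\alpha x_1$, so $y$ has the sign of $(1-\rho)r$. By (3), $y\dot g$ then has the sign of $-r\psi$.

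Suppose that $r\psi<0$ on one arc, and let $\varsigma$ be the sign of $y$ there. A solution starting on that arc sufficiently close to $x_\star$ stays close to $x_\star$. While $\varsigma y>0$, the quantity $\varsigma g$ cannot become negative, because $\varsigma\dot g>0$ near every point of the arc. Since $\dot y=g$, it follows that $\varsigma y$ never decreases. This contradicts convergence and proves the claim.

Let $F_n$ be the set of $D>0$ such that every $x\in\Gamma_D$ with $|r|\le1/n$ admits some $\psi\in\Psi(x)$ with $r\psi\ge0$. Since $\Psi$ has a closed graph, $F_n$ is closed in $(0,\infty)$. We have shown that

$$\mathcal S(k)\setminus\{\rho=1\}\subset\bigcup_n F_n.\tag{8}$$

*Step 2: a quantity that cannot decrease.* Fix $D$ with $\rho>1/2$. Near $x_\star$ put

$$\chi:=\sqrt{x_1^2+2r}-x_{1\star},\qquad N:=\max\{|\xi|,|\chi|\}.$$

Then $(\xi,\chi)$ are local coordinates, $\chi-\xi$ has the sign of $r$, and

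$$\dot\chi=\frac{g}{\chi+x_{1\star}},\qquad g=(1-\tilde\rho)\xi+\tilde\rho\chi,\qquad \tilde\rho:=\frac\beta2(x_1+x_{1\star}+\chi).\tag{9}$$

Here $\tilde\rho\to\rho$ as $x\to x_\star$. If $|\chi|\ge|\xi|$, then $g\operatorname{sgn}\chi\ge(\tilde\rho-|1-\tilde\rho|)N$, and the coefficient is positive because $\rho>1/2$. If $|\chi|<|\xi|$, then $\operatorname{sgn}r=-\operatorname{sgn}\xi$. Hence there is $c_1>0$ such that, for almost all times spent near $x_\star$,

$$\dot N\ge c_1N\ \ \text{ if }|\chi|\ge|\xi|,\qquad\quad \dot N=\psi\operatorname{sgn}r\ \ \text{ if }|\chi|<|\xi|.\tag{10}$$

*Proof of N2.* Let $D$ be an interior point of some $F_n$, with $\rho>1/2$. The curves $\Gamma_{D'}$ with $D'$ near $D$ cover a neighbourhood of $x_\star(D)$. In this neighbourhood the map $x\mapsto\{\psi\in\Psi(x)\mid r\psi\ge0\}$ has nonempty compact convex values and a closed graph. So every nearby point starts a closed-loop solution with $r\psi\ge0$. By (10), $N$ does not decrease along it while it remains near $x_\star$. Thus $D\notin\mathcal S(k)$.

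By (8), all but at most one point of $\mathcal S(k)\cap\{\rho>1/2\}$ lie in the boundaries of the closed sets $F_n$. These boundaries are nowhere dense.

*Proof of N3.* By (8) and Lebesgue's density theorem, it suffices to show that no $D\in\mathcal S(k)$ with $\rho>1/2$ is a density point of any $F_n$. Suppose that one is.

For $x$ near $x_\star$ there is $D'\in F_n$ with $|D'-q(x)|=o(|q(x)-D|)$. Moving $x$ onto $\Gamma_{D'}$ at constant $x_2$ changes $\psi$ by $o(|g|)$, because $\psi$ is Lipschitz. So, for any $\varepsilon>0$, we have $\psi\operatorname{sgn}r\ge-\varepsilon|g|$ near $x_\star$. Consequently,

$$\psi\operatorname{sgn}r\ge|\psi|-2\varepsilon|g|\qquad (r\neq0).$$

Choose $\Lambda$ such that $|\psi|\le\Lambda N$ and $|1-\alpha x_1|\le\Lambda$ near $x_\star$. By (3), $\frac{d}{dt}|g|\ge\alpha|g|-\Lambda|\psi|$ almost everywhere. Let $V:=N+\kappa|g|$ with $\kappa:=\min\{1/\Lambda,\,c_1/\Lambda^2\}$. The two cases of (10) give, respectively,

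$$\dot V\ge(c_1-\kappa\Lambda^2)N,\qquad \dot V\ge(1-\kappa\Lambda)|\psi|+(\kappa\alpha-2\varepsilon)|g|.$$

For small $\varepsilon$ both right-hand sides are nonnegative, which contradicts asymptotic stability.

*Proof of N4.* Suppose that $\mathcal S(k)$ is dense in an open interval where $\rho>1$, and take $D\in\mathcal S(k)$ in it. Since $\Psi$ has a closed graph, $0\in\Psi(x)$ at all points of the line $r=0$ near $x_\star(D)$.

For small $a>0$, let $Q:=\{r\ge0,\ \chi\ge a\}$. Near $x_\star$ we have $\tilde\rho>1$, so (9) gives $g\ge\chi\ge a$ on $Q$. Thus $\dot\chi>0$ on $Q$ for every $\psi$. On its edge $r=0$, the admissible choice $\psi=0$ also gives $\dot r>0$. Hence some solution starting at $(\xi,r)=(a,0)$ stays in $Q$ for as long as it stays near $x_\star$. As $a$ is arbitrarily small, this contradicts asymptotic stability. ∎

By Baire's theorem, an open interval is not meagre. Proposition 3.2, N1 and N2 therefore answer our question.

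**Corollary 4.2.** *There is a static feedback that regulates every load in a given nonempty open interval if and only if*

$$2LP^2<CEv_\star^3$$

*throughout that interval. Any such feedback fails to be differentiable at each of the corresponding operating points.*

The threshold is caused by not knowing the load. When $D$ is known, the cone of stabilizing PD gains computed by He et al. (2017) is nonempty for every $\rho\neq1$.

**Remark 1.** The proof of Proposition 3.1 uses only the form $\dot\xi=-\psi$, $\dot r=\xi+\beta r+\gamma\psi$, with $0\le\sigma\beta\le\theta$ and $0\le\gamma\le\sigma-c$. The ideal buck converter with a CPL has this form with $r=x_2-\nu$ and $\gamma=0$. The ideal boost converter has it with $r=(x_2^2-\nu^2)/2$, $\beta=0$ and $\gamma=x_1$. For both, the construction locally regulates any bounded range of loads, provided the equilibrium duty ratio lies in $(0,1)$. Of the three topologies, only the buck-boost has a threshold.

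## 5. Regulation of Almost Every Load

Comparing N2 with N3, one might expect the Lipschitz hypothesis in N3 to be removable. The next result shows that it is not.

**Proposition 5.1.** *There is a continuous static feedback that regulates Lebesgue almost every load with $\rho<1$.*

The construction is in Appendix B. It adds a second ruler, whose marks follow the curves $\Gamma_{D'}$ for dyadic $D'$ and reverse the sign of $\psi$. These marks create spurious equilibria, but for loads satisfying a Diophantine condition the spurious equilibria do not accumulate at $x_\star(D)$. No uniformity in $D$ is claimed for the domain of attraction.

Within $1/2<\rho<1$, the loads regulated by this feedback thus form a set that has full measure and is meagre. By N4, the bound $\rho<1$ cannot be improved.

## 6. Numerical Example

Take the circuit of He et al. (2017), with $L=470\,\mu$H, $C=500\,\mu$F and $E=10$ V. For $v_\star=40$ V, the thresholds $\rho=1/2$ and $\rho=1$ correspond to about $583$ W and $825$ W. For $v_\star=5$ V they fall to about $26$ W and $36$ W. Some interval of loads around the nominal $61.25$ W can be regulated statically exactly when $v_\star$ exceeds $(2LP^2/(CE))^{1/3}\approx8.9$ V.

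Proposition 3.1 also covers sizeable load steps. Let $\nu=4$ and $D\in[0.44,0.72]$, that is, roughly $45$ to $74$ W. Then $x_{1\star}\in[0.55,0.9]$. Choose

$$\sigma=2.4,\qquad c=s=1,\qquad \theta=0.03,\qquad \mu=0.1,\qquad R=0.5.$$

On $\{M\le R\}$ we have $0.05\le x_1\le1.4$, $\,x_2>3.49$ and $\sigma\beta<0.027$. Hence (6) holds, and $\lambda<0.34$. Since $R/(1+4\mu)>0.35$, the converter recovers from any step between two loads of this range, starting from steady state.

These values give $\delta<10^{-10}$. The constants were chosen to keep the proof short, and we do not propose (5) with them for implementation.

## 7. Conclusions

For the ideal average buck-boost model, an open interval of unknown CPLs can be locally regulated by time-invariant static state feedback exactly when the zero of the current is less than half the zero of the voltage. Almost every load can still be regulated until the two zeros coincide, but on no interval beyond that point.

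Exact regulation here relies on a known source voltage and a lossless model, so it does not have the structural robustness of integral action. We have not determined the smallest Lipschitz constant that suffices for a given range of loads, nor the effect of switching ripple.

## Appendix A. Proofs of Propositions 3.1 and 3.2

### A.1. Three properties of the controller

Let $0<a\le cs/2$. On the strip $|w|\le3a$, the function $\psi$ in (5) satisfies the following.

- **(R1)** $\psi$ has the sign of $w$, and $|\psi|\ge\epsilon|w|$.
- **(R2)** Every closed interval of length $\mu a$ contains a point $z_0$ such that $|\psi(z_0,w)|\ge2a/c$ whenever $\mu a\le|w|\le3a$.
- **(R3)** In any interval of length $3a$, let $Z$ be the set of $z$ such that $|\psi(z,w)|>3\epsilon a$ for some $|w|\le3a$. Then $Z$ has measure $|Z|\le c\mu a/(3\sigma)$.

Property (R1) holds because $3\epsilon a\le s$.

For (R2), take $n$ with $3a\le2^n<6a$. The marks of height $2^n$ have spacing $h2^n<\mu a$. On them $|\psi|=\min\{s,K|w|\}$, which is at least $2a/c$ when $|w|\ge\mu a$.

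For (R3), the inequality $|\psi|>3\epsilon a$ forces $d<\delta|w|$ and $|w|>3\epsilon a/K$. Since $\delta<1/6$, the point $z$ is within $3\delta a$ of a mark of height greater than $\epsilon a/K$. All such marks belong to one lattice of spacing greater than $h\epsilon a/K$. At most $5K/(h\epsilon)$ lattice points lie within $3\delta a$ of the interval. Therefore $|Z|\le30\delta aK/(h\epsilon)=c\mu a/(3\sigma)$.

### A.2. One half-turn

From (2),

$$\sigma\dot\zeta=g-(\sigma-x_1)\psi,\qquad g=\xi+\sigma\beta w.\tag{11}$$

On the part of $\{M\le R\}$ where $w\ge0$, condition (6) gives

$$\sigma\dot\zeta\le g-c\psi,\qquad g\le(1-\theta)\xi+\theta\zeta\le\zeta.\tag{12}$$

Let $0<(1+2\mu)a\le R$, and consider a solution with $M(0)\le a$ and $w(0)\ge0$. Put $\ell:=\max\{\lambda-\mu,\,-\xi(0)/a\}\le1$. We claim that, for as long as $w\ge0$,

$$-(\ell+\mu)a\le\xi\le\zeta\le(1+2\mu)a.\tag{13}$$

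Use (R2) to choose a mark at $\zeta=\zeta_0\in[(1+\mu)a,(1+2\mu)a]$. Suppose that $t_1$ is the first time at which $\zeta=\zeta_0$ or $\xi=-(\ell+\mu)a$. Up to $t_1$ we have $M\le R$ and $w\le3a$, and $\xi$ is nonincreasing.

If $\zeta(t_1)=\zeta_0$, then $w(t_1)\ge\mu a$, because $\xi\le a$. By (R2) and (12), $\sigma\dot\zeta(t_1)\le\zeta_0-2a<0$. This is impossible at a first arrival from below.

If $\xi(t_1)=-(\ell+\mu)a$, choose $t_0<t_1$ with $\xi(t_0)=-\ell a$. On $[t_0,t_1]$, (4) and (12) yield

$$g\le-(\theta+2\mu)a+\theta(1+2\mu)a\le-\mu a,\qquad \sigma\dot\zeta\le-\mu a-c\psi.$$

Thus $\zeta$ decreases strictly, within an interval of length $3a$, and $t_1-t_0\le3\sigma/\mu$. Splitting the time according to whether $z\in Z$, we get

$$\mu a=\int_{t_0}^{t_1}\psi\,dt\le3\epsilon a\cdot\frac{3\sigma}{\mu}+\frac\sigma c|Z|\le\frac{\mu a}4+\frac{\mu a}3.\tag{14}$$

This contradiction proves (13). Reversing the signs of $\xi,w,\zeta,g,\psi$ gives the corresponding statement for $w\le0$.

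### A.3. Proof of Proposition 3.1

Let $0<a:=M(0)\le R/(1+4\mu)$. By uniqueness the solution never reaches $x_\star$. It crosses $w=0$ transversally, since $\sigma\dot w=\xi$ there. The crossings divide it into half-turns, the last of which, if there is one, may have infinite duration.

Let $a_j$ be the value of $|\xi|$ at the $j$th crossing, and put $a_0:=a$. By (13), $a_1\le(1+\mu)a$. A half-turn that enters $w>0$ starts with $\xi>0$, so $\ell=\lambda-\mu$, and it can end only with $\xi<0$. The case $w<0$ is symmetric. Hence $a_{j+1}\le\lambda a_j$ for $j\ge1$, and

$$M(t)\le(1+2\mu)(1+\mu)a\le(1+4\mu)a\le3a.\tag{15}$$

During the $j$th half-turn $\xi$ is monotone, so (R1) gives $\epsilon\int|w|\le\int|\psi|\le3a_j$. Moreover, $\xi$ changes sign at most once. Integrate

$$\xi=\sigma\dot w-\sigma\beta w-x_1\psi$$

over the at most two intervals on which its sign is constant. This bounds $\int|\xi|$ by a fixed multiple of $a_j$. Summing over $j$ gives $\int_0^\infty M\,dt\le Aa$, with $A$ independent of the solution.

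Consequently $M\le a/6$ at some time in $[0,6A]$. Applying (15) from that time gives $M(6A)\le a/2$. Iteration proves exponential stability, and hence P1. Property P2 follows from (15). ∎

### A.4. Proof of Proposition 3.2

Take $\sigma$ as in (7), so that $\rho<1/2$ means $x_{1\star}<\sigma$. Let $p_j:=\sigma(1-2^{-j})$. For $j\ge1$ choose a Lipschitz function $\omega_j:\mathbb R\to[0,1]$ that equals $1$ on a neighbourhood of $[p_{j-1},p_j]$. Choose the supports compact in $(-\infty,\sigma)$ and such that only consecutive ones meet.

Let $\psi_j$ be given by (5), with parameters $\sigma,c_j,s_j,\theta_j,\mu_j$. By (7), we can choose them so that (6) holds strictly at every operating point with $x_{1\star}\in\operatorname{supp}\omega_j$, and so that $c_j,s_j,\mu_j$ decrease to zero. Define

$$\psi:=\operatorname{sgn}(w)\max_j\ \omega_j(x_1)|\psi_j|.$$

This feedback is admissible, is locally Lipschitz for $x_1<\sigma$, and vanishes for $x_1\ge\sigma$. It is continuous at $x_1=\sigma$ because $s_j\to0$.

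Fix $D$ with $\rho<1/2$, and let $j$ be the least index with $x_{1\star}\in\operatorname{supp}\omega_j$. Near $x_\star$ only $\psi_j$ and $\psi_{j+1}$ can contribute, and one of them has weight $1$. So, for small $a$ and near $x_\star$, the three properties hold with the parameters of index $j$, up to two changes:

- The constant in (R1) may be smaller, which affects only $A$.
- The bound in (R3) doubles, and (14) remains a contradiction because $\frac14+\frac23<1$.

Sections A.2 and A.3 therefore apply for small $R$. ∎

## Appendix B. Proof of Proposition 5.1

### B.1. The feedback and the good loads

Now take $\sigma:=(1+\nu)\sqrt\nu$, and define $w,z,\zeta,M$ as before. For $m\in\{2,4\}$ and $w\ne0$, let

$$\mathcal R_m:=\bigcup_{n\ge0}\{(p,w)\mid p\in2^{-mn}\mathbb Z,\ |w|\le2^{-n}\},\qquad b_m(p,w):=\max\Big\{0,\ 1-\frac{\operatorname{dist}((p,w),\mathcal R_m)}{|w|^5}\Big\}.$$

Set $\psi:=0$ on $w=0$, and elsewhere

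$$\psi:=\operatorname{sgn}(w)\Big[\,|w|+|w|^{1/4}b_2(z,w)-|w|^{1/2}b_4(q,w)\Big].\tag{16}$$

Clip the resulting $u$ to $[0,1]$, which has no effect near $w=0$. This feedback is continuous. The estimates below apply to all of its solutions, so uniqueness is not needed.

If $j\ge1$ and $2^{-j-1}<|w|\le2^{-j}$, any mark within distance $|w|^5$ of $(p,w)$ has height greater than $2^{-j-2}$. Hence

$$b_m(p,w)>0\quad\Longrightarrow\quad\operatorname{dist}\big(p,\,2^{-m(j+1)}\mathbb Z\big)<2^{-5j}.\tag{17}$$

Call $D$ *good* if $b_4(D,w)=0$ for all sufficiently small $w\ne0$. For $m=4$, the condition on the right of (17) defines a set of measure at most $2^{5-j}$ per unit interval. By the Borel–Cantelli lemma, almost every $D$ is good.

Fix a good $D$ with $\rho<1$. Then $x_{1\star}/\sigma=\sigma\beta_\star=\sqrt\rho<1$. We work in a small neighbourhood of $x_\star$ where the following hold.

- **(a)** The quantities $\sigma-x_1$, $\,1-\sigma\beta$ and $1-\alpha x_1$ have positive lower bounds.
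- **(b)** The pair $(y,q)$ is a coordinate system in which both partial derivatives of $z$ have positive lower bounds. Indeed, at $x_\star$,
$$(1-\rho)\sigma\,dz=(\sigma-x_{1\star})(1+1/\nu)\,dq+(1-\sigma\beta_\star)\,dy.$$
- **(c)** In the identity
$$\dot q=\frac{x_1g}{(1+x_2)^3}-\Big[\frac{x_2}{1+x_2}-\frac{x_1^2}{(1+x_2)^3}\Big]\psi,$$
the bracket has a positive lower bound. At $x_\star$ it equals $\nu(1-\rho)/(1+\nu)$.

### B.2. One half-turn

Put $e:=q-D$ and $\mu:=\nu/(6(1+\nu))$. Below, $A$ denotes positive constants independent of $a$, and $a>0$ is sufficiently small. Consider a solution with $M(0)\le a$ and $w(0)\ge0$, and let $e_0:=\min\{e(0),0\}$. We claim that, for as long as $w\ge0$,

$$\zeta<3a,\qquad e>e_0-3\mu a.\tag{18}$$

Up to the first failure of (18) we have $g=\zeta-(1-\sigma\beta)w\ge-Aa$. Hence $M\le Aa$ and $w\le A_0a$ for a constant $A_0$. Fix $n$ with $A_0a\le2^{-n}<2A_0a$.

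*The first inequality cannot be the first to fail.* Since $4^{-n}<a$, the ruler $\mathcal R_2$ has a mark of height $2^{-n}$ at some $\zeta_0\in[2a,3a]$. Suppose that $\zeta$ first reaches $\zeta_0$ at $t_1$, and let $t_0$ be the last earlier time with $\zeta=a$.

On $[t_0,t_1]$, whenever $w\le a^3$ we have $\psi\ge-a^{3/2}$, and therefore $\sigma\dot w\ge a/2$ and $\sigma\dot\zeta\le4a$. If $w(t_1)<a^3$, it follows that $w<a^3$ on the whole interval and that $\zeta(t_1)\le a+8a^3$, which is false. So $w(t_1)\ge a^3$, and (16) gives $\psi(t_1)\ge a^{3/4}/2$. By (11), $\dot\zeta(t_1)<0$, a contradiction.

*The second inequality cannot be the first to fail.* Suppose that it first fails at $t_3$. Let $t_1$ now be the last earlier time with $e=e_0-\mu a$, and let $t_2$ be the first time after $t_1$ with $e=e_0-2\mu a$. On $[t_1,t_3]$ we have $\dot y=g\le-\mu a$, so $t_3-t_1\le A$.

We first show that $w(t')\le a^{3/2}$ for some $t'\in[t_1,t_2]$. Suppose not. Consider the first passages of $q$ through the successive levels of $2^{-4n}\mathbb Z$ during $(t_1,t_2)$. There are at least $a^{-3}/A$ of them, and at each one $\dot q\le0$ and $b_4=1$.

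If $b_2=0$ at such a passage, then $\psi\le-a^{3/4}/2$, and (c) gives $\dot q>0$. So $b_2>0$ at every passage. By (17), the values of $z$ at the passages all lie within $Aa^5$ of one lattice of spacing at least $a^3/4$.

Between consecutive passages, $y$ falls and $q$ falls by $2^{-4n}$. By (b), $z$ falls by at least $a^4/A$. This is much larger than $a^5$, so $z$ moves to a different lattice point and falls by at least $a^3/8$. The total fall of $z$ is then at least $1/A$, contradicting $M\le Aa$. Hence $t'$ exists.

Next we show that $q$ barely falls after $t'$. Let $Z$ be the set of $z$ with $|\zeta|\le1$ such that $b_2(z,w)>0$ for some $0<w\le2^{-n}$. By (17),

$$|Z|\le A\sum_{j\ge n}8^{-j}\le Aa^3.$$

Put $\pi:=\sigma x_1-x_1^2/2$. By (11), $\dot\pi=-(\sigma-x_1)\psi=\sigma\dot z-g$. On $[t',t_3]$ this is at least $\sigma\dot z$. If $z\notin Z$, then $\psi\le w$ and so $\dot\pi\ge-\sigma w$. In both cases,

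$$\dot\pi\ge\sigma\mathbf 1_Z(z)\dot z-\sigma w.$$

The integral of $\mathbf 1_Z(z)\dot z$ over any time interval has absolute value at most $|Z|$. Using (a), for $t\in[t',t_3]$,

$$x_1(t')-x_1(t)\le A\Big(a^3+\int_{t'}^tw\Big).\tag{19}$$

Since $y=\sigma w+(x_1^2-x_{1\star}^2)/2$ decreases, (19) implies $w(t)\le Aa^{3/2}+A\int_{t'}^tw$. Gronwall's inequality gives $w\le Aa^{3/2}$ on $[t',t_3]$. By (19) again, $q(t')-q(t_3)\le Aa^{3/2}$. But $t'\in[t_1,t_2]$ means that this difference is at least $\mu a$. This contradiction proves (18).

The case $w\le0$ follows by reversing the signs of all the error variables.

### B.3. Stability and convergence

Away from $x_\star$, solutions cross $w=0$ transversally. A half-turn that starts at $w=0$ with $\xi=a>0$ has $e_0=0$. If it ends, it does so with $\xi=(1+1/\nu)e\le0$, and (18) gives

$$|\xi|\le3\mu(1+1/\nu)a=a/2.$$

Thus successive crossing amplitudes at least halve, and $M(t)\le AM(0)$ until the solution reaches $x_\star$, if it ever does. The same bound, applied from points arbitrarily close to $x_\star$, shows that no solution can leave $x_\star$. This proves stability. It also proves convergence if there are infinitely many crossings.

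It remains to treat a solution that eventually stays in $w>0$, the case $w<0$ being symmetric. Since $D$ is good, $\psi\ge w>0$ on $\Gamma_D\cap\{w>0\}$ near $x_\star$. There $\dot g<0$, by (3) and (a). So $g$ changes sign at most once, and the bounded function $y$ converges. As $\dot g$ is bounded, Barbalat's lemma gives $g\to0$.

By (b), the state converges to a point of $\Gamma_D$ with $w\ge0$, which must be an equilibrium. Since $\psi>0$ on $\Gamma_D\cap\{w>0\}$, that point is $x_\star$. ∎
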